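\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Minimax Offline Constrained Reinforcement Learning\\ with a Single Gibbs Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the sample complexity of learning a discounted constrained Markov decision process from offline data with partial coverage. With $S$ states, $A$ actions, $m$ constraints, single-policy concentrability $C$ and Slater margin $\varphi$, an exactly feasible $\varepsilon$-optimal policy takes
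$\wt\Theta\big(\min\{SA,S+m\}\,C/(\varphi^2(1-\gamma)^3\varepsilon^2)\big)$
transitions. This closes the gap left by Chen, Zhang and Wen (2022), improving their upper bound by a factor of the horizon and their lower bound by a factor $\varphi^{-2}$. Our algorithm repeatedly solves the dual of a KL projection onto the constraints and takes the resulting Gibbs policy as its next reference. A Gibbs variational identity shows that each round halves the true divergence to a slightly enlarged feasible set. The output is one stationary policy. It is computed without knowledge of $C$, $\varphi$ or the data distribution, and its error against any comparator depends on $m$ only through a logarithm.
\end{abstract}

\section{Introduction}
\begin{table}[t]
\centering
\caption{Sample size for a feasible $\varepsilon$-optimal policy, omitting logarithms. Here $H=1/(1-\gamma)$ and $N=\min\{SA,S+m\}$.}
\label{tab:comparison}
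\small
\begin{tabular}{@{}llllll@{}}
\toprule
\textbf{Work} & \textbf{Data} & \textbf{Constraints} & \textbf{Upper bound} & \textbf{Lower bound} & \textbf{Output}\\
\midrule
\citet{li2024} & Offline & None & $SCH^3/\varepsilon^2$ & Matching & Stationary\\
\citet{vaswani2022} & Simulator & One & $SAH^3/(\varphi\varepsilon)^2$ & Matching & Mixture\\
\citet{chen2022} & Offline & $m$ & $NCH^4/(\varphi\varepsilon)^2$ & $NCH^3/\varepsilon^2$ & Stationary\\
\midrule
\textbf{This paper} & \textbf{Offline} & $m$ & $NCH^3/(\varphi\varepsilon)^2$ & \textbf{Matching} & \textbf{Stationary}\\
\bottomrule
\end{tabular}
\end{table}

Safety requirements are a common reason for learning from logged data instead of exploring. The standard model for such requirements is the \emph{constrained Markov decision process} (CMDP) \citep{altman1999}, in which one return is maximized while $m$ others must reach given thresholds:
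\begin{equation}\label{eq:primal}
\max_\pi\; J_0(\pi)\qquad\text{s.t.}\qquad J_j(\pi)\ge b_j,\quad j=1,\dots,m.
\end{equation}
Without constraints, the number of offline samples needed under single-policy coverage is known up to logarithms \citep{rashidinejad2021,li2024}. For CMDPs, \citet{chen2022} proved the two bounds in Table~\ref{tab:comparison}. They differ by a factor $\varphi^{-2}(1-\gamma)^{-1}$, and to our knowledge this gap has remained open.

The main obstacle is feasibility. In the unconstrained problem, a pessimistic planner certifies the one return that it optimizes. In a CMDP, the learned policy must also do well on $m$ returns, none of which it optimizes. Feasibility in the empirical model says little about them. For example, the empirical linear program does not determine the actions at states that the empirical model never reaches, and those states may carry most of the true occupancy.

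We approach the problem through an idea of \citet{latham2026}, who study a one-stage constrained problem with preference feedback. They maximize a KL-regularized Lagrangian in closed form, optimize only its dual, and certify the learned Gibbs policy by a variational identity. The statistical error in their certificate is proportional to the multiplier, and Slater's condition bounds the multiplier. We observe that these facts combine into a contraction. For a KL projection onto the constraints, the multiplier is proportional to the divergence from the feasible set to the reference policy. The statistical error is therefore a \emph{fraction of the remaining divergence}, and repeating the projection on fresh data reduces that divergence geometrically. Once it is small, Pinsker's inequality controls all the returns at once.

We make three contributions. First, we prove a learned-policy certificate for unknown dynamics, with the sharp dependence on the horizon, and derive the contraction from it (Theorem~\ref{thm:halving}). Second, we give an algorithm whose output is a feasible stationary policy that competes with every sufficiently feasible comparator, at a cost set by the coverage of that comparator alone (Theorem~\ref{thm:main}). Third, we prove a lower bound that matches the resulting sample complexity in all of $S,A,m,C,\varphi,\gamma$ and $\varepsilon$, up to logarithms (Theorem~\ref{thm:lower}).

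\section{Related Work}
We discuss offline learning, learning with stronger access to the environment, and the origins of our tools.

\textbf{Offline constrained RL:}
The closest result is that of \citet{chen2022}, whose setting we adopt. Their method is a stochastic primal--dual iteration on the occupancy linear program. It is model-free and extends to unknown $C$ and to single-trajectory data, but it takes the Slater margin as input. Function approximation is treated by \citet{le2019}, \citet{hong2024}, \citet{zhang2024} and \citet{hong2025}. We know of no result in this line that gives the cubic dependence on the horizon in the tabular case.

\textbf{Simulators and online access:}
\citet{vaswani2022} settled the case of one constraint with a simulator and showed that exact feasibility costs the inverse square of the Slater margin. \citet{liu2026} obtained corresponding bounds for episodic online learning. Both return mixtures of policies. For unconstrained multi-objective planning with a simulator, \citet{wang2026} obtains a logarithmic dependence on the number of objectives by rounding the scalarized reward to a cover and summing errors over scales. Our Lemma~\ref{lem:certificate} uses a rounding and multiscale argument of the same kind, applied to the divergence from a constrained comparator under partial coverage.

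\textbf{Gibbs policies and concentration:}
Besides \citet{latham2026}, the dual of an entropy-regularized CMDP was studied as an optimization problem by \citet{ying2022}. KL projections go back to \citet{csiszar1975}. Our use of logarithmically many rounds on fresh data is similar in spirit to recursive regularization \citep{allenzhu2018,foster2019}. We also use the total-variance argument of \citet{azar2013}, the leave-one-out construction of \citet{agarwal2020}, Maurey's sampling argument \citep{pisier1981}, and pessimism through an absorbing state \citep{kidambi2020}.

\section{Formulation}
The CMDP has $S$ states, $A\ge2$ actions, an unknown kernel $P$, a discount $\gamma\in(0,1)$ and a known initial distribution $\rho$. The mean rewards $r_0,\dots,r_m$ are unknown and take values in $[0,1]$. The thresholds $b_1,\dots,b_m\in[0,1]$ are known, and $m\ge1$. A policy has normalized occupancy and returns
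\[
d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a),
\qquad J_j(\pi)=\ip{d^\pi}{r_j}.
\]
The occupancies form a convex set, and each is attained by a stationary policy \citep{altman1999}. Policies are therefore stationary except in Theorem~\ref{thm:lower}. Let $\pi^*$ solve \eqref{eq:primal}. Accuracy is measured on the usual unnormalized scale: $\pi$ is \emph{$\varepsilon$-optimal} if $J_0(\pi^*)-J_0(\pi)\le(1-\gamma)\varepsilon$.

\begin{assumption}[Offline data]\label{ass:data}
The learner receives $n$ i.i.d.\ tuples $(s,a,R,s')$, where $(s,a)$ has an unknown law $\mu$. Given $(s,a)$, we have $s'\sim P(\cdot\mid s,a)$, and $R\in[0,1]^{m+1}$ has mean $(r_j(s,a))_{j=0}^m$.
\end{assumption}

With the convention $0/0=0$, define the \emph{coverage} of a policy and the class of well-covered policies by
\[
\cov(\pi)=\sum_{s,a}\frac{d^\pi(s,a)}{\mu(s,a)}\in[1,\infty],
\qquad
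\Pi(C)=\{\pi:\ d^\pi\le C\mu,\ \ \cov(\pi)\le NC\},
\]
where $N=\min\{SA,S+m\}$. Some optimal occupancy has at most $N$ nonzero entries, and for such an occupancy the first condition implies the second.

\begin{assumption}[Covered optimum and Slater's condition]\label{ass:slater}
The class $\Pi(C)$ contains an optimal policy $\pi^*$, and a policy $\pi^\circ$ with $J_j(\pi^\circ)\ge b_j+\varphi$ for $j=1,\dots,m$, where $\varphi>0$.
\end{assumption}

\paragraph{Scope of assumptions.}
This is the setting of \citet{chen2022}, with rewards rescaled from $[-1,1]$ to $[0,1]$ and with $C$ an upper bound on their coefficient $C^*$. The coordinates of $R$ and the next state may depend on one another arbitrarily. Our main guarantee uses only Assumption~\ref{ass:data}. Assumption~\ref{ass:slater} defines the class over which the minimax rate is stated.

\section{Analysis}
This section analyzes a single projection. Fix a failure probability $\delta\in(0,1)$ and a tolerance $\xi\in[1/n,1]$. With $c_0$ a sufficiently large absolute constant, set
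\begin{equation}\label{eq:parameters}
\begin{gathered}
\iota=\log\frac{8SA(m+2)n}{(1-\gamma)\delta},\qquad
T=\lceil3\iota\rceil,\qquad
\tau=\frac{\xi}{8T},\qquad
\zeta=\frac{\xi^2}{64},\\
k=\frac{c_0^2\iota^6}{\xi},\qquad
I=\Big\lceil\log_2\frac{c_0\iota^2}{\xi}\Big\rceil,\qquad
\Lambda=\frac{1+\log A}{(1-\gamma)\tau}.
\end{gathered}
\end{equation}
We call the list of sampled state--action pairs the \emph{design}. Probabilities in this section are conditional on the design unless stated otherwise. For a function $W$ on states, we write $\rho(W)=\sum_s\rho(s)W(s)$ and $(PW)(s,a)=\sum_{s'}P(s'\mid s,a)W(s')$.

\subsection{Model Estimation}
Let $n(z)$ be the number of samples at the pair $z=(s,a)$. Split them, in order of appearance, into $T+1$ blocks of size $\ell(z)=\lfloor n(z)/(T+1)\rfloor$, discarding the remainder. The blocks are independent given the design. Append a constant reward $r_{m+1}=R_{m+1}=1$. One block defines the \emph{empirical model}
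\[
\wh P(s'\mid z)=\frac{\gamma}{\ell(z)+k}\sum_{i=1}^{\ell(z)}\one\{s_i'=s'\},
\qquad
\wh r_j(z)=\frac{1-\gamma}{\ell(z)+k}\sum_{i=1}^{\ell(z)}R_{i,j}.
\]
Its expectation is the \emph{damped model}, which is the same for all blocks:
\[
\wt P(s'\mid z)=\gamma w(z)P(s'\mid z),\qquad
\wt r_j(z)=(1-\gamma)w(z)r_j(z),\qquad
w(z)=\frac{\ell(z)}{\ell(z)+k}.
\]
Both kernels are substochastic and already include the discount. In effect, each pair receives $k$ fictitious samples that end the episode with no reward.

Let $M$ be either model. The visit measure $x^M_\pi(s,a)=x_\pi^M(s)\pi(a\mid s)$ is the solution of
\begin{equation}\label{eq:flow}
x^M_\pi(s')=\rho(s')+\sum_zx^M_\pi(z)P^M(s'\mid z).
\end{equation}
Its total mass is at most $1/(1-\gamma)$. Define
\[
J^M_j(\pi)=\ip{x^M_\pi}{r^M_j},\qquad
q^M(\pi)=\ip{x^M_\pi}{\frac{k}{\ell+k}},\qquad
D^M(\pi\|\pi')=\sum_sx^M_\pi(s)\,D_{\rm KL}\big(\pi(\cdot\mid s)\|\pi'(\cdot\mid s)\big).
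\]
We write $J^M(\pi)\in\R^{m+2}$ for the vector of returns, and replace the superscript $M$ by a hat or a tilde for a specific model. The quantity $q^M(\pi)$ is the probability of ending at a fictitious sample.

\begin{lemma}\label{lem:damping}
In either model, $0\le J_j^M(\pi)\le1$ and $J^M_{m+1}(\pi)=1-q^M(\pi)$. For all $j$, $\pi$ and $\pi'$,
\[
0\le J_j(\pi)-\wt J_j(\pi)\le\wt q(\pi),
\qquad
|\wt J_j(\pi)-\wt J_j(\pi')|\le\sqrt{\wt D(\pi\|\pi')/2}.
\]
With probability at least $1-e^{-3\iota}$ over the design, every $\pi$ satisfies
$\wt q(\pi)\le 4Tk\,\cov(\pi)/((1-\gamma)n)$.
\end{lemma}

Thus good coverage becomes one more linear constraint, on $J_{m+1}$, and its reward is bounded like the others.

\subsection{Dual Problem Analysis}
Fix a reference policy $\pi_0$ with full support that is independent of the block in use. For $\lambda\in\R_+^{m+2}$, the soft Bellman equations
\begin{equation}\label{eq:bellman}
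Q^M_\lambda=\lambda\cdot r^M+P^MV^M_\lambda,\qquad
V^M_\lambda(s)=\log\sum_a\pi_0(a\mid s)e^{Q^M_\lambda(s,a)}
\end{equation}
define a $\gamma$-contraction and so have a unique solution. The Gibbs policy and the soft value are
\[
\pi^M_\lambda(a\mid s)=\pi_0(a\mid s)e^{Q^M_\lambda(s,a)-V^M_\lambda(s)},
\qquad g^M(\lambda)=\rho(V^M_\lambda).
\]
At $\lambda=0$ the values vanish and the Gibbs policy is $\pi_0$. The next lemma extends the identity used by \citet{latham2026} to a policy that is planned in one model and run in another.

\begin{lemma}[Gibbs identity]\label{lem:identity}
Let $M$ and $M'$ be models, possibly equal, and put $W=V^{M'}_\lambda-V^{M'}_{\lambda'}$. For every $\pi$,
\begin{equation}\label{eq:identity}
D^M(\pi\|\pi^{M'}_{\lambda'})-D^M(\pi\|\pi^{M'}_\lambda)
=\ip{x^M_\pi}{(\lambda-\lambda')\cdot r^{M'}}-\rho(W)+\ip{x^M_\pi}{(P^{M'}-P^M)W}.
\end{equation}
In particular, $g^M(\lambda)=\max_\pi\{\lambda\cdot J^M(\pi)-D^M(\pi\|\pi_0)\}\ge0$, and $\pi^M_\lambda$ attains the maximum. If $\|(\lambda-\lambda')\cdot r^{M'}\|_\infty\le(1-\gamma)u$, then $\|W\|_\infty\le\|Q^{M'}_\lambda-Q^{M'}_{\lambda'}\|_\infty\le u$.
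\end{lemma}

We must control the last term of \eqref{eq:identity} for a multiplier chosen from the data. A net over all multipliers would cost a factor of $m$. We avoid this by rounding the multiplier before forming its Gibbs policy.

\begin{definition}[Sketch]\label{def:sketch}
For $i\ge1$ let $L_i=4^i\lceil\iota\rceil$, and let $\Sigma_i(U)$ consist of the vectors $(U/L_i)(e_{j_1}+\dots+e_{j_{L_i}})$, where the $e_j$ are the standard basis vectors of $\R^{m+2}$. Let $\Sigma_0(U)=\{0\}$. An \emph{$i$-sketch} of $\lambda\ge0$, with $U=\|\lambda\|_1$, is a vector $\lambda'\in\Sigma_i(U)$ such that
\[
\|(\lambda'-\lambda)\cdot\wh r\|_\infty\le(1-\gamma)U2^{-i}.
\]
\end{definition}

Zero is always a $0$-sketch. For $i\ge1$ and $U>0$, draw the indices independently from $\lambda/U$. By Hoeffding's inequality the result is an $i$-sketch with probability at least $1-2SAe^{-2\iota}\ge1/2$, and the condition can be checked. Let $\mathcal U$ be the set of multiples of $\zeta/8$ in $[0,\Lambda]$.

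\begin{lemma}[Learned-policy certificate]\label{lem:certificate}
With probability at least $1-e^{-3\iota}$, the following holds for every $\lambda\ge0$ with $\|\lambda\|_1\in\mathcal U$, every $I$-sketch $\lambda'$ of $\lambda$, and every $\pi$ with $\wt q(\pi)\le2\xi$:
\[
\tfrac12\wt D(\pi\|\wh\pi_{\lambda'})
\le\wt D(\pi\|\pi_0)-\lambda\cdot\wt J(\pi)+\wh g(\lambda)+\tau\|\lambda\|_1 .
\]
\end{lemma}

We also need the empirical soft value not to be too optimistic. A small additional multiplier on the coverage constraint ensures this.

\begin{lemma}[Dual value]\label{lem:dual}
Fix $\lambda\ge0$ independently of the block. With probability at least $1-e^{-3\iota}$, there is $\alpha\in[0,\|\lambda\|_1]$ such that
\[
\wh g(\lambda+\alpha e_{m+1})\le\wt g(\lambda)+\alpha(1-2\xi)+\tau\|\lambda\|_1 .
\]
\end{lemma}

In both lemmas the error is $\tau\|\lambda\|_1$, which has the same effect on the Lagrangian as shifting every threshold by $\tau$. To use this, fix $\beta\in\R^{m+2}$ with $\beta_{m+1}=1-\xi$, and define
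\[
\Phi(\pi_0,\sigma)=\min\big\{\wt D(\pi\|\pi_0):\ \wt J(\pi)\ge\beta-\sigma\one\big\},
\]
with $\min\emptyset=\infty$. The two lemmas bound the divergence after a projection by the change in $\Phi(\pi_0,\cdot)$ over an interval of length $2\tau$. Since $\Phi$ is convex in $\sigma$, that change is small compared with its value a little further to the left. This gives the main result of the section.

\begin{theorem}[Halving]\label{thm:halving}
Let $0\le\sigma\le\xi-8\tau$ and suppose $\Phi(\pi_0,\sigma)\le\tau\Lambda$. Put
\[
\wh G(\lambda)=\lambda\cdot\big(\beta-(\sigma+7\tau)\one\big)-\wh g(\lambda).
\]
Choose $\wh\lambda\ge0$ such that
\begin{equation}\label{eq:dualstep}
\|\wh\lambda\|_1\in\mathcal U,\qquad
\wh G(\wh\lambda)\ge\max_{\lambda\ge0,\ \|\lambda\|_1\le\Lambda}\wh G(\lambda)-\zeta,
\end{equation}
and let $\lambda'$ be an $I$-sketch of $\wh\lambda$. With probability at least $1-2e^{-3\iota}$,
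\[
\Phi(\wh\pi_{\lambda'},\sigma+6\tau)\le\tfrac12\Phi(\pi_0,\sigma)+2\zeta .
\]
\end{theorem}

\section{Algorithm}
Algorithm~\ref{alg:projection} treats the objective as one more constraint, with threshold $b_0$. It performs $T$ projections and tests the last policy on the remaining block. Algorithm~\ref{alg:search} searches over $b_0$ and $\xi$, reusing the same blocks in every call. The returned policy is proportional to the exponential of a sum of $T$ soft $Q$-functions, so it is a single stationary Gibbs policy.

\begin{algorithm}[t]
\caption{Repeated Gibbs projection}
\label{alg:projection}
\begin{algorithmic}[1]
\REQUIRE Data; thresholds $b_0,\dots,b_m$; tolerance $\xi$; parameters \eqref{eq:parameters}
\STATE $\beta\gets(b_0+3\xi,\dots,b_m+3\xi,\,1-\xi)$; $\pi^{(0)}\gets$ the uniform policy
\FOR{$t=1$ to $T$}
\STATE Form the empirical model of block $t$, with reference $\pi^{(t-1)}$ and $\sigma=6(t-1)\tau$
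\STATE Find $\wh\lambda$ satisfying \eqref{eq:dualstep}, and an $I$-sketch $\lambda'$ of $\wh\lambda$
\STATE $\pi^{(t)}\gets\wh\pi_{\lambda'}$
\ENDFOR
\STATE Form the empirical model of block $T+1$
\STATE \textbf{Accept} $\pi^{(T)}$ if $\wh q(\pi^{(T)})\le3\xi$ and $\wh J_j(\pi^{(T)})\ge b_j+\xi$ for $j=0,\dots,m$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Certified threshold search}
\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE Data; thresholds $b_1,\dots,b_m$; failure probability $\delta$
\FOR{each $\xi\in\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$ and each multiple $b_0$ of $\xi$ in $[-1,1]$}
\STATE Run Algorithm~\ref{alg:projection}
\ENDFOR
\STATE \textbf{Return} an accepted policy $\wh\pi$ with the largest $b_0$; abstain if there is none
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:identity}, $\wh g$ is convex with subgradient $\wh J(\wh\pi_\lambda)$. In every call, $\wh G$ is therefore concave and $4$-Lipschitz in $\ell_1$. To meet \eqref{eq:dualstep}, compute a $(\zeta/2)$-maximizer by projected subgradient ascent and scale it down until its norm lies in $\mathcal U$. In total, the method solves a number of soft Bellman equations and linear systems that is polynomial in $S,A,m,n,1/(1-\gamma)$ and $\log(1/\delta)$. We treat these solutions as exact.

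\begin{lemma}[Validation]\label{lem:validation}
Condition on the design and fix $\pi$ independently of the block. With probability at least $1-e^{-3\iota}$,
\[
|\wh J_j(\pi)-\wt J_j(\pi)|\le\big(\xi+\wh q(\pi)\big)/8,\qquad j=0,\dots,m+1.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds under Assumption~\ref{ass:data}. Let
\[
\err(\pi)=c\sqrt{\frac{\iota^7\,\cov(\pi)}{(1-\gamma)n}} .
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:search} has both of these properties.
\begin{enumerate}
\item If it returns a policy $\wh\pi$, then $J_j(\wh\pi)\ge b_j$ for $j=1,\dots,m$.
\item For every $\pi$ with $J_j(\pi)\ge b_j+\err(\pi)$ for $j=1,\dots,m$, it returns a policy, and
\[
J_0(\wh\pi)\ge J_0(\pi)-\err(\pi).
\]
\end{enumerate}
\end{theorem}

The first property needs neither coverage nor feasibility of \eqref{eq:primal}. The second needs no entrywise bound $d^\pi\le C\mu$, and involves $m$ only through $\iota$. Mixing the optimal occupancy with a strictly feasible one gives the sample complexity.

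\begin{corollary}\label{cor:rate}
Let $\pi^*$ be optimal, let $J_j(\pi^\circ)\ge b_j+\varphi$ for $j=1,\dots,m$, and let $0<\varepsilon\le1/(1-\gamma)$. If
\[
n\ge4c^2\iota^7\,\frac{\cov(\pi^*)+(1-\gamma)\varepsilon\,\cov(\pi^\circ)}{\varphi^2(1-\gamma)^3\varepsilon^2},
\]
then with probability at least $1-\delta$, Algorithm~\ref{alg:search} returns a feasible $\varepsilon$-optimal stationary policy. Under Assumption~\ref{ass:slater} it suffices to have
\[
n=\wt O\left(\frac{\min\{SA,S+m\}\,C}{\varphi^2(1-\gamma)^3\varepsilon^2}\right).
\]
\end{corollary}

The bound covers the whole range of $\varepsilon$ with no burn-in term. The coverage of the strictly feasible policy contributes only at order $1/\varepsilon$.

\section{Lower Bound}
The rate in Corollary~\ref{cor:rate} cannot be improved, even by a learner that knows $\mu$ and the rewards and may return a history-dependent policy.

\begin{theorem}\label{thm:lower}
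There is an absolute constant $c'>0$ for which the following holds. Let $S\ge3$, $A\ge2$, $m\ge1$, $\gamma\in[1/2,1)$, $C\ge8$, $0<\varphi\le1/4$ and $0<\varphi(1-\gamma)\varepsilon\le1/(6400\log A)$. Suppose a learner returns a feasible $\varepsilon$-optimal policy with probability at least $3/4$ on every instance with these parameters that satisfies Assumptions~\ref{ass:data} and~\ref{ass:slater}. Then
\[
n\ge\frac{c'}{\log A}\cdot\frac{\min\{SA,S+m\}\,C}{\varphi^2(1-\gamma)^3\varepsilon^2}.
\]
\end{theorem}

The construction places self-loop instances of the type used by \citet{azar2013} in a constraint. A separate state exchanges slack in that constraint for reward at a rate of order $1/\varphi$. As in the simulator lower bound of \citet{vaswani2022}, an error in the constraint is then magnified by the inverse margin.

\section{Extensions}
\subsection{Fixed Designs}
Randomness of the design is used only in the last claim of Lemma~\ref{lem:damping}. Suppose instead that the counts $n(z)$ are fixed and the outcomes are independent. Since $\ell(z)+k\ge n(z)/(T+1)$, that claim holds deterministically with $\mu(z)=n(z)/n$. Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} then hold with this $\mu$.

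\subsection{Max--Min Welfare}
Suppose the rewards belong to $m+1$ groups and the goal is to maximize $\min_jJ_j(\pi)$. Run Algorithm~\ref{alg:search} with every threshold set to the current $b_0$, and return any policy in place of abstaining. The proof of Theorem~\ref{thm:main} applies to every $\pi$ with $\err(\pi)\le1$, with $\min_jJ_j$ in place of $J_0$. With probability at least $1-\delta$ it gives
\[
\min_jJ_j(\wh\pi)\ge\sup_\pi\Big\{\min_jJ_j(\pi)-\err(\pi)\Big\},
\]
since comparators with $\err(\pi)>1$ contribute negative terms. No Slater condition is needed.

\section{Conclusion and Future Work}
We settled the minimax sample complexity of tabular offline CMDPs up to logarithmic factors. The upper bound rests on a contraction: the error in the Gibbs certificate scales with the multiplier, so each empirical KL projection removes half of the remaining divergence. We have not optimized the logarithmic factor, and we report no experiments. It remains open whether one projection can achieve the same guarantee. It would also be useful to carry the contraction over to single-trajectory data and to function approximation.

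\newpage
\appendix
\section{Proofs}
Constants hidden by $O(\cdot)$ are absolute and do not depend on $c_0$. We use $\iota\ge3$ and $T\le4\iota$ throughout.

\subsection{Proof of Lemma~\ref{lem:damping}}
\begin{proof}
The bounds on $J^M_j$ follow from $0\le r^M_j\le1-\gamma$. Both kernels have row sums $\gamma w$, and both models have $r^M_{m+1}=(1-\gamma)w$. Summing \eqref{eq:flow} over $s'$ gives
\[
1=\ip{x^M_\pi}{1-\gamma w}=\ip{x^M_\pi}{1-w}+\ip{x^M_\pi}{(1-\gamma)w}=q^M(\pi)+J^M_{m+1}(\pi).
\]
Since $\wt P\le\gamma P$, we have $(1-\gamma)\wt x_\pi\le d^\pi$. The measure $d^\pi-(1-\gamma)w\wt x_\pi$ is thus nonnegative and has mass $\wt q(\pi)$. Its integral against $r_j$ is $J_j(\pi)-\wt J_j(\pi)$, which proves the first inequality.

For the second, view the damped model as an episode. At $z$ it ends with payoff $0$ with probability $1-w(z)$, ends with payoff $r_j(z)$ with probability $(1-\gamma)w(z)$, and otherwise moves according to $P$. The payoff lies in $[0,1]$ and has mean $\wt J_j(\pi)$. By the chain rule, the KL divergence between the episode laws of $\pi$ and $\pi'$ is $\wt D(\pi\|\pi')$. Pinsker's inequality gives the claim.

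Finally, $\E e^{-n(z)}\le e^{-n\mu(z)/2}$. By Markov's inequality and a union bound, $n(z)\ge n\mu(z)/2-4\iota$ for all $z$ with probability at least $1-SAe^{-4\iota}\ge1-e^{-3\iota}$. As $k\ge4\iota+1$, this gives $\ell(z)+k\ge n\mu(z)/(4T)$. Combine this with $\wt x_\pi\le d^\pi/(1-\gamma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:identity}}
\begin{proof}
By \eqref{eq:bellman},
\begin{equation}\label{eq:logratio}
\log\frac{\pi^{M'}_\lambda(a\mid s)}{\pi^{M'}_{\lambda'}(a\mid s)}
=(\lambda-\lambda')\cdot r^{M'}(s,a)+(P^{M'}W)(s,a)-W(s).
\end{equation}
Sum against $x^M_\pi$. By \eqref{eq:flow}, $\sum_sx_\pi^M(s)W(s)=\rho(W)+\langle x^M_\pi,P^MW\rangle$, and \eqref{eq:identity} follows. With $M'=M$ and $\lambda'=0$ it reads
\[
\lambda\cdot J^M(\pi)-D^M(\pi\|\pi_0)=g^M(\lambda)-D^M(\pi\|\pi^M_\lambda).
\]
This proves the variational formula, and $\pi=\pi_0$ shows that $g^M\ge0$. For the last claim, log-sum-exp is $1$-Lipschitz in the supremum norm, so
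$\|W\|_\infty\le\|Q^{M'}_\lambda-Q^{M'}_{\lambda'}\|_\infty\le(1-\gamma)u+\gamma\|W\|_\infty$.
\end{proof}

\subsection{Two Auxiliary Lemmas}
Write $\Var^M_z(W)=(P^MW^2)(z)-(P^MW)(z)^2$. For $u>0$, call $W$ \emph{$(u,y)$-accurate} if $\|W\|_\infty\le u$ and
\begin{equation}\label{eq:accurate}
\big|(\wh P-\wt P)W\big|(z)\le\frac{\theta}{u}\Var^M_z(W)+\frac{17uy}{\theta(\ell(z)+k)}
\end{equation}
for every pair $z$, every $\theta\in(0,1]$ and both models $M$.

\begin{lemma}\label{lem:concentration}
There is an absolute constant $c_1\ge1$ such that, with $y_i=c_14^i\iota^2$, each of the following holds with probability at least $1-e^{-5\iota}$.
\begin{enumerate}
\item[(a)] For all $j$, $\pi$, $\theta>0$ and both models $M$,
$\ \langle x^M_\pi,|\wh r_j-\wt r_j|\rangle\le\theta+y_0\,q^M(\pi)/(\theta k)$.
\item[(b)] A given function $W$, independent of the block and with $\|W\|_\infty\le u$, is $(u,y_0)$-accurate.
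\item[(c)] For all $i\ge1$, $U\in\mathcal U\setminus\{0\}$, $\lambda\in\Sigma_i(U)$ and $\lambda'\in\Sigma_{i-1}(U)$: if $W=\wh V_\lambda-\wh V_{\lambda'}$ satisfies $\|W\|_\infty\le u_i:=3U2^{-i}$, then $W$ is $(u_i,y_i)$-accurate.
\end{enumerate}
\end{lemma}

\begin{proof}
At pairs with $\ell(z)=0$ the two models coincide, so assume $\ell=\ell(z)\ge1$.

(a) By Hoeffding's inequality and a union bound over $j$ and $z$,
\[
|\wh r_j-\wt r_j|(z)\le(1-\gamma)w(z)\sqrt{y_0/\ell}\le(1-\gamma)\theta+\frac{y_0}{\theta(\ell+k)}.
\]
Sum against $x^M_\pi$.

(b) We use the following two inequalities for $\ell$ i.i.d.\ variables in an interval of length $B$. The sample mean deviates from its expectation by at most $\sqrt{2vy/\ell}+3By/\ell$. This holds with probability at least $1-2e^{-y}$ when $v$ is the variance (Bernstein's inequality), and with probability at least $1-3e^{-y}$ when $v$ is the variance of the empirical distribution \citep[Theorem~1]{audibert2009}.

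Let $P_z=P(\cdot\mid z)$, and let $\bar P_z$ be the empirical law of the $\ell$ next states. Take $B=2u$ and use $\sqrt{2vy/\ell}\le\theta v/u+uy/(2\theta\ell)$. With probability at least $1-5e^{-y}$, for all $\theta\in(0,1]$,
\begin{equation}\label{eq:bernstein}
|(\bar P_z-P_z)W|\le\frac\theta u\min\{\Var_{P_z}W,\Var_{\bar P_z}W\}+\frac{7uy}{\theta\ell}.
\end{equation}
Multiply by $\gamma w(z)$. The left side becomes that of \eqref{eq:accurate}. On the right, $w/\ell=1/(\ell+k)$. Since $\gamma w\le1$, we also have $\gamma w\Var_{P_z}W\le\Var_z^M(W)$ for the damped model, and $\gamma w\Var_{\bar P_z}W\le\Var_z^M(W)$ for the empirical model. A union bound over $z$ proves (b).

(c) Fix $z$. Let $V^z_{\lambda,p}$ solve the empirical equations \eqref{eq:bellman} with the equation for $Q(z)$ replaced by $Q(z)=p$. For fixed $\lambda$ and $p$, this function is independent of the block's samples at $z$, including their rewards. Moreover,
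\[
\|V^z_{\lambda,p}-V^z_{\lambda,p'}\|_\infty\le\max\big\{|p-p'|,\ \gamma\|V^z_{\lambda,p}-V^z_{\lambda,p'}\|_\infty\big\},
\]
so it is $1$-Lipschitz in $p$. By uniqueness it equals $\wh V_\lambda$ at $p=\wh Q_\lambda(z)$, and $|\wh Q_\lambda(z)|\le\|\lambda\|_1$ by Lemma~\ref{lem:identity}.

For each $i$ and $U$, take a grid in $[-U,U]$ with covering radius $u_i/(2n)$ and at most $2^in+2$ points. Consider the functions $W^\circ=V^z_{\lambda,p}-V^z_{\lambda',p'}$ with $\lambda\in\Sigma_i(U)$, $\lambda'\in\Sigma_{i-1}(U)$ and $p,p'$ in the grid. Conditionally on the samples at the other pairs, apply \eqref{eq:bernstein} with $u=2u_i$ and $y=y_i$ to each one that has $\|W^\circ\|_\infty\le2u_i$. At level $i$, the number of applications is at most
\[
SA\,|\mathcal U|\,(m+2)^{2L_i}(2^in+2)^2=\exp\big(O(4^i\iota^2)\big).
\]
For $c_1$ large enough, they all succeed except with probability $2^{-i}e^{-5\iota}$. Sum this over $i\ge1$.

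On the resulting event, let $W$ be as in (c). For each $z$, some $W^\circ$ satisfies $\|W-W^\circ\|_\infty\le u_i/n$. Then $\|W^\circ\|_\infty\le2u_i$, and $\Var W^\circ\le2\Var W+2u_i^2/n^2$ under either law. Using $\ell\le n$ and $\theta\le1\le y_i$,
\[
|(\bar P_z-P_z)W|
\le\frac{\theta}{2u_i}\Big(2\Var W+\frac{2u_i^2}{n^2}\Big)+\frac{14u_iy_i}{\theta\ell}+\frac{2u_i}{n}
\le\frac{\theta}{u_i}\Var W+\frac{17u_iy_i}{\theta\ell}.
\]
Multiply by $\gamma w(z)$ as in (b).
\end{proof}

\begin{lemma}\label{lem:propagation}
Let $M,M'$ be the damped and empirical models in either order. Let $W$ be $(u,y)$-accurate, let $\pi$ be any policy, and put
\[
\operatorname{Res}=\sum_sx^M_\pi(s)\Big|W(s)-\sum_a\pi(a\mid s)(P^{M'}W)(s,a)\Big|.
\]
For every $\theta\in(0,1/4]$,
\begin{equation}\label{eq:propagation}
\ip{x^M_\pi}{|(\wh P-\wt P)W|}\le4\theta\operatorname{Res}+\frac{34uy\,q^M(\pi)}{\theta k}.
\end{equation}
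If $W=V^{M'}_\lambda-V^{M'}_{\lambda'}$ and $\|(\lambda-\lambda')\cdot r^{M'}\|_\infty\le(1-\gamma)u$, then
\begin{equation}\label{eq:residual}
\operatorname{Res}\le u+D^M(\pi\|\pi^{M'}_\lambda)+D^M(\pi\|\pi^{M'}_{\lambda'}).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=x^M_\pi$, let $E$ be the left side of \eqref{eq:propagation}, and let $\bar W(s)=\sum_a\pi(a\mid s)(P^MW)(s,a)$. By \eqref{eq:flow}, $\langle x,P^MW^2\rangle\le\sum_sx(s)W(s)^2$. Together with Jensen's inequality, this gives
\[
\sum_zx(z)\Var^M_z(W)\le\sum_sx(s)\big(W(s)^2-\bar W(s)^2\big)
\le2u\sum_sx(s)|W(s)-\bar W(s)|\le2u(\operatorname{Res}+E).
\]
Summing \eqref{eq:accurate} against $x$ now yields $E\le2\theta(\operatorname{Res}+E)+17uy\,q^M(\pi)/(\theta k)$. Since $2\theta\le1/2$, \eqref{eq:propagation} follows.

For \eqref{eq:residual}, average \eqref{eq:logratio} over $a\sim\pi(\cdot\mid s)$. The left side becomes a difference of two KL divergences at $s$, whose absolute value is at most their sum. The reward term is at most $(1-\gamma)u$ in absolute value. Sum against $x$, whose mass is at most $1/(1-\gamma)$.
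\end{proof}

\subsection{Proof of Lemma~\ref{lem:certificate}}
\begin{proof}
Work on events (a) and (c) of Lemma~\ref{lem:concentration}. Let $U=\|\lambda\|_1$. If $U=0$, then $\wh\pi_{\lambda'}=\pi_0$ and the claim is immediate. Otherwise choose $i$-sketches $\lambda^i$ of $\lambda$ for $0\le i\le I$, with $\lambda^0=0$ and $\lambda^I=\lambda'$. Put
\[
x=\wt x_\pi,\quad
K_i=\wt D(\pi\|\wh\pi_{\lambda^i}),\quad
W_i=\wh V_{\lambda^i}-\wh V_{\lambda^{i-1}},\quad
E_i=\ip{x}{|(\wh P-\wt P)W_i|},\quad
E=\sum_{i=1}^IE_i.
\]
These quantities are finite because Gibbs policies have full support.

By Definition~\ref{def:sketch}, $\|(\lambda^i-\lambda^{i-1})\cdot\wh r\|_\infty\le(1-\gamma)u_i$, where $u_i=3U2^{-i}$. Hence $\|W_i\|_\infty\le u_i$, and $W_i$ is $(u_i,y_i)$-accurate. Identity \eqref{eq:identity}, with $M$ damped and $M'$ empirical, gives $K_{i-1}-K_i\le2u_i+E_i$. Summing from level $i$ to level $I$,
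\[
\max\{K_{i-1},K_i\}\le K_I+4u_i+E.
\]
Apply Lemma~\ref{lem:propagation} with $\theta_i=2^{i-I}/48$, and use $\wt q(\pi)\le2\xi$:
\begin{equation}\label{eq:link}
E_i\le4\theta_i(9u_i+2K_I+2E)+\frac{68\,u_iy_i\xi}{\theta_ik}.
\end{equation}
Let $\eta=\xi/(c_0\iota^2)$, so that $\eta/2\le2^{-I}\le\eta$ and $\iota^2\xi/k=\eta^2$. Then
\[
\theta_iu_i=\frac{U2^{-I}}{16}=O(U\eta),\qquad
\frac{u_iy_i\xi}{\theta_ik}=144c_1U2^I\eta^2=O(U\eta),\qquad
\sum_{i=1}^I8\theta_i\le\frac13.
\]
Summing \eqref{eq:link} gives $E\le(K_I+E)/3+O(IU\eta)$, and hence
\begin{equation}\label{eq:chain}
E\le K_I/2+O(IU\eta).
\end{equation}

Now apply \eqref{eq:identity} to the multipliers $\lambda^I$ and $0$. Since $\wh V_{\lambda^I}=\sum_iW_i$,
\[
K_0-K_I\ge\ip{x}{\lambda^I\cdot\wh r}-\wh g(\lambda^I)-E.
\]
Replacing $\lambda^I$ by $\lambda$ changes each of the first two terms on the right by at most $U2^{-I}\le U\eta$. By Lemma~\ref{lem:concentration}(a) with $\theta=\eta$, we have $\langle x,\lambda\cdot\wh r\rangle\ge\lambda\cdot\wt J(\pi)-O(U\eta)$. With \eqref{eq:chain}, this gives
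\[
K_I/2\le K_0-\lambda\cdot\wt J(\pi)+\wh g(\lambda)+O(I\eta)\,U.
\]
Finally, $\xi\ge1/n$ implies $I=O(\iota\log c_0)$, so $I\eta=O\big(\frac{\log c_0}{c_0}\cdot\frac\xi\iota\big)$. Since $\tau\ge\xi/(32\iota)$, the last term is at most $\tau U$ when $c_0$ is large enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
Let $U=\|\lambda\|_1$. If $U=0$, take $\alpha=0$. Otherwise work on event (a) of Lemma~\ref{lem:concentration}, and on event (b) for $W=\wt V_\lambda$ and $u=U$. Put
\[
\theta=\tau/26,\qquad \alpha=35Uy_0/(\theta k).
\]
We have $\xi y_0/\tau^2=O(\iota^4/\xi)$. For $c_0$ large enough it follows that $2\xi\alpha\le\tau U/2$, and in particular $\alpha\le U$.

Let $\lambda^+=\lambda+\alpha e_{m+1}$, $\pi=\wh\pi_{\lambda^+}$ and $K=\wh D(\pi\|\wt\pi_\lambda)$. By Lemmas~\ref{lem:damping} and~\ref{lem:identity},
\begin{equation}\label{eq:plus}
0\le\wh g(\lambda^+)=\lambda\cdot\wh J(\pi)+\alpha(1-\wh q(\pi))-\wh D(\pi\|\pi_0),
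\end{equation}
so $\wh D(\pi\|\pi_0)\le2U$. Identity \eqref{eq:identity}, with $M$ empirical, $M'$ damped and $\lambda'=0$, gives
\[
\lambda\cdot\wh J(\pi)-\wh D(\pi\|\pi_0)
=\wt g(\lambda)-K+\ip{\wh x_\pi}{\lambda\cdot(\wh r-\wt r)}+\ip{\wh x_\pi}{(\wh P-\wt P)W}.
\]
By Lemmas~\ref{lem:concentration}(a) and~\ref{lem:propagation}, the last two terms sum to at most
\[
\theta U+4\theta(U+K+2U)+\frac{35Uy_0\,\wh q(\pi)}{\theta k}
\le\frac{\tau U}{2}+K+\alpha\,\wh q(\pi).
\]
Substituting in \eqref{eq:plus} yields $\wh g(\lambda^+)\le\wt g(\lambda)+\alpha+\tau U/2$. The claim follows from $2\xi\alpha\le\tau U/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:halving}}
\begin{proof}
Abbreviate $\Phi(\cdot)=\Phi(\pi_0,\cdot)$. The damped visit measures are exactly the nonnegative solutions of \eqref{eq:flow}, which form a compact polytope. On it, $\wt J$ is linear and
\[
\wt D(\pi\|\pi_0)=\sum_{s,a}x(s,a)\log\frac{x(s,a)}{x(s)\pi_0(a\mid s)}
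\]
is continuous and convex. Hence $\Phi$ is nonnegative, nonincreasing and convex, and its defining minimum is attained whenever it is finite.

A minimizer for $\Phi(\sigma)$ is strictly feasible for the problem defining $\Phi(\sigma+8\tau)$. By Slater's condition and Lemma~\ref{lem:identity}, there is $\lambda^*\ge0$, independent of the block, with
\[
\Phi(\sigma+8\tau)=\lambda^*\cdot\big(\beta-(\sigma+8\tau)\one\big)-\wt g(\lambda^*).
\]
The same minimizer shows that $\wt g(\lambda^*)\ge\lambda^*\cdot(\beta-\sigma\one)-\Phi(\sigma)$. Therefore $8\tau\|\lambda^*\|_1\le\Phi(\sigma)\le\tau\Lambda$.

Work on the event of Lemma~\ref{lem:certificate} and on that of Lemma~\ref{lem:dual} for $\lambda^*$. The vector $\lambda^*+\alpha e_{m+1}$ has norm at most $\Lambda$. Since $\beta_{m+1}=1-\xi$ and $\sigma+7\tau\le\xi$,
\[
\wh G(\wh\lambda)+\zeta\ge\wh G(\lambda^*+\alpha e_{m+1})
\ge\Phi(\sigma+8\tau)+\alpha(\xi-\sigma-7\tau)\ge\Phi(\sigma+8\tau).
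\]
Let $\pi$ attain $\Phi(\sigma+6\tau)$. Its last constraint gives $\wt q(\pi)\le\xi+\sigma+6\tau\le2\xi$. Lemma~\ref{lem:certificate} and $\wt J(\pi)\ge\beta-(\sigma+6\tau)\one$ then give
\[
\tfrac12\wt D(\pi\|\wh\pi_{\lambda'})
\le\Phi(\sigma+6\tau)-\wh G(\wh\lambda)
\le\Phi(\sigma+6\tau)-\Phi(\sigma+8\tau)+\zeta.
\]
By convexity, $\Phi(\sigma+6\tau)\le\frac14\Phi(\sigma)+\frac34\Phi(\sigma+8\tau)$, so the right side is at most $\Phi(\sigma)/4+\zeta$. The policy $\pi$ is feasible for the problem defining $\Phi(\wh\pi_{\lambda'},\sigma+6\tau)$, and the theorem follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:validation}}
\begin{proof}
Let $W$ be the value function of $\pi$ for reward $j$ in the damped model:
$W(s)=\sum_a\pi(a\mid s)(\wt r_j+\wt PW)(s,a)$.
Then $0\le W\le1$ and $\rho(W)=\wt J_j(\pi)$. By \eqref{eq:flow} for the empirical model,
\[
\wh J_j(\pi)-\wt J_j(\pi)=\ip{\wh x_\pi}{\wh r_j-\wt r_j}+\ip{\wh x_\pi}{(\wh P-\wt P)W}.
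\]
Work on event (a) of Lemma~\ref{lem:concentration}, and on event (b) for these $m+2$ functions. The failure probability is at most $(m+3)e^{-5\iota}\le e^{-3\iota}$. In Lemma~\ref{lem:propagation}, with $M$ empirical, we have $\operatorname{Res}=\langle\wh x_\pi,\wt r_j\rangle\le1$. Hence
\[
|\wh J_j(\pi)-\wt J_j(\pi)|\le5\theta+\frac{35y_0\,\wh q(\pi)}{\theta k}.
\]
Take $\theta=\xi/40$. The coefficient of $\wh q(\pi)$ is $1400c_1/(c_0^2\iota^4)$, which is at most $1/8$ for $c_0$ large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Condition on a design for which the last claim of Lemma~\ref{lem:damping} holds. The count event used in its proof does not depend on $\xi$. Say that a call to Algorithm~\ref{alg:projection} is \emph{attainable} if some policy satisfies $\wt J(\pi)\ge\beta$. This property is determined by the design.

In an attainable call, $\Phi(\pi^{(0)},0)\le\log A/(1-\gamma)$. Apply Theorem~\ref{thm:halving} round by round, conditioning on the earlier rounds. Except with probability $2Te^{-3\iota}$, induction gives
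\begin{equation}\label{eq:decay}
\Phi(\pi^{(t)},6t\tau)\le2^{-t}\frac{\log A}{1-\gamma}+4\zeta\le\tau\Lambda,\qquad t=0,\dots,T.
\end{equation}
In every call, also apply Lemma~\ref{lem:validation} to $\pi^{(T)}$ and block $T+1$. There are at most $6n$ calls, so the total failure probability, including that of the design, is at most $(1+6n(2T+1))e^{-3\iota}\le\delta$. Assume that no failure occurs.

\emph{Accepted policies meet their thresholds.} If $\pi^{(T)}$ is accepted, its validation error is at most $(\xi+3\xi)/8=\xi/2$. Hence $J_j(\pi^{(T)})\ge\wt J_j(\pi^{(T)})\ge b_j$ for $j=0,\dots,m$. This proves the first property.

\emph{Attainable calls accept.} We have $2^T\ge e^{2\iota}\ge16n^2\log A/(1-\gamma)$ and $6T\tau=3\xi/4$. So \eqref{eq:decay} gives $\Phi(\pi^{(T)},3\xi/4)\le\xi^2/8$. By the Pinsker bound in Lemma~\ref{lem:damping}, $\wt J(\pi^{(T)})\ge\beta-\xi\one$. That is,
\[
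\wt q(\pi^{(T)})\le2\xi,\qquad \wt J_j(\pi^{(T)})\ge b_j+2\xi,\quad j=0,\dots,m.
\]
Lemma~\ref{lem:validation} for $j=m+1$ gives $\wh q\le2\xi+(\xi+\wh q)/8$, so $\wh q\le3\xi$. The validation error is then at most $\xi/2$, and all the tests pass.

\emph{A comparator yields an attainable call.} Set $c=40c_0$, and let $\pi$ be as in the second property. Then $\err(\pi)\le1$. Put
\[
\xi_\pi=\sqrt{\frac{4Tc_0^2\iota^6\,\cov(\pi)}{(1-\gamma)n}}\in\Big[\frac1n,\frac{\err(\pi)}{10}\Big].
\]
Let $\xi$ be the power of two in $[\xi_\pi,2\xi_\pi)$, and let $b_0$ be the multiple of $\xi$ in $(J_0(\pi)-5\xi,\,J_0(\pi)-4\xi]$. Since $5\xi\le\err(\pi)\le1$, Algorithm~\ref{alg:search} makes this call. By Lemma~\ref{lem:damping}, $\wt q(\pi)\le\xi_\pi^2/\xi\le\xi$ and $\wt J_j(\pi)\ge J_j(\pi)-\xi\ge b_j+3\xi$ for $j=0,\dots,m$. The call is therefore attainable, and it accepts. The returned policy comes from an accepted call whose objective threshold is at least this $b_0$, so $J_0(\wh\pi)\ge b_0\ge J_0(\pi)-\err(\pi)$.
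\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
Let $\alpha=(1-\gamma)\varepsilon/2\le1/2$, and let $\pi$ have occupancy $(1-\alpha)d^{\pi^*}+\alpha d^{\pi^\circ}$. Coverage and returns are linear in the occupancy, so
\[
\cov(\pi)\le\cov(\pi^*)+\alpha\,\cov(\pi^\circ),\qquad
J_0(\pi)\ge J_0(\pi^*)-\alpha,\qquad
J_j(\pi)\ge b_j+\alpha\varphi\quad(j\ge1).
\]
The assumed sample size gives $\err(\pi)\le\alpha\varphi\le\alpha$. By Theorem~\ref{thm:main}, $\wh\pi$ is feasible and $J_0(\wh\pi)\ge J_0(\pi^*)-2\alpha$. Under Assumption~\ref{ass:slater}, both coverages are at most $NC$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Put $S'=S-2$, $A'=\max\{1,\lfloor N/(2S)\rfloor\}$ and $N'=S'A'$. Then $2A'\le A$, $N\ge4$ and $N/12\le N'\le N$. Let
\[
\Delta=400\varphi(1-\gamma)\varepsilon\le\frac1{16\log A}\le\frac12 .
\]

\emph{The instances.} There are $S'$ test states, an absorbing exchange state, and an absorbing sink with zero rewards. The initial distribution gives mass $1/2$ to the exchange state and $1/(2S')$ to each test state. All rewards are deterministic.

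At a test state, $(r_0,r_1)=(0,1)$, and each action either stays in place or exits to the sink. The actions include $A'$ disjoint pairs. A sign $v_{s,i}\in\{-1,1\}$ marks one action of pair $i$ at state $s$ as \emph{good}. Good actions exit with probability $(1-\gamma)(1-\Delta)$. All others exit with probability $(1-\gamma)(1+\Delta)\le3/4$. Playing only good actions from a test state earns the normalized $r_1$-return
\[
f=\frac1{1+\gamma(1-\Delta)}\ge\frac12.
\]
At the exchange state, one action \emph{spends}, with $(r_0,r_1)=(1,0)$. The others \emph{save}, with $(r_0,r_1)=(0,4\varphi)$. The threshold is $b_1=f/2+\varphi$, and constraints $2,\dots,m$ are copies of the first.

The law $\mu$ gives mass $1/(CN')$ to each of the $2N'$ paired test actions. The remaining mass is divided equally among the spending action, one saving action and one sink action. Each of these three has mass at least $1/4$.

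\emph{Returns.} Consider any policy, possibly history-dependent. Started at a test state $s$, it is described by a random sequence of actions $a_0,a_1,\dots$ that it plays until it exits. The law of this sequence does not depend on $v$. Each use of an action that is not good raises the exit probability by $2\Delta(1-\gamma)$. By the performance-difference identity, the $r_1$-return from $s$ is $f-h_s$, where
\[
h_s=2\gamma\Delta(1-\gamma)f\sum_{t\ge0}\gamma^t\,\mathbb P(\text{no exit before time $t$, and $a_t$ is not good}).
\]
Let $\kappa=\gamma\big(1-(1-\gamma)(1+\Delta)\big)$, so that $1-\kappa\le\frac52(1-\gamma)$. Bounding every exit probability by its larger value gives
\begin{equation}\label{eq:loss}
h_s\ge\frac{\Delta p_s}{5},\qquad
p_s=(1-\kappa)\sum_{t\ge0}\kappa^t\,\mathbb P(a_t\text{ is not good}).
\end{equation}
If $\omega\in[0,1]$ is the discounted frequency of saving at the exchange state, then
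\[
J_0=\frac{1-\omega}2,\qquad
J_1-b_1=\varphi(2\omega-1)-\frac1{2S'}\sum_sh_s .
\]
Thus the optimal value is $1/4$. Playing uniformly over the good actions is optimal when $\omega=1/2$, and has margin $\varphi$ when $\omega=1$. Let both policies use the saving and sink actions in the support of $\mu$. Their occupancies have at most $N'+3\le2N$ nonzero entries, and each entry satisfies $d^\pi/\mu\le C/2$. Both policies therefore lie in $\Pi(C)$, and Assumption~\ref{ass:slater} holds.

An $\varepsilon$-optimal policy has $2\omega-1\le4(1-\gamma)\varepsilon$. If it is also feasible, then \eqref{eq:loss} gives
\[
\bar p:=\frac1{S'}\sum_sp_s\le\frac{40\varphi(1-\gamma)\varepsilon}{\Delta}=\frac1{10}.
\]
Draw $v$ uniformly at random. A learner as in the theorem must then satisfy $\E\bar p\le\frac1{10}+\frac14<\frac38$.

\emph{Information.} The law $\mu$ does not depend on $v$, so the likelihood factors over the signs. Let $Z_{s,i}$ be the log-likelihood ratio for $v_{s,i}$. Given the data, any particular action at $s$ is good with probability at most $\frac12+\frac14\max_i|Z_{s,i}|$. Given the output policy, its action sequence is independent of $v$. Hence
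\begin{equation}\label{eq:posterior}
\E p_s\ge\tfrac12-\tfrac14\,\E\max_i|Z_{s,i}|.
\end{equation}
Fix $v$, and let $X$ be the contribution to $Z_{s,i}$ of one sample from pair $i$ at state $s$. On an exit, $|X|\le4\Delta$. Otherwise $|X|\le8(1-\gamma)\Delta\le4\Delta$. It follows that $\E X^2\le56(1-\gamma)\Delta^2$. Bounding the KL divergence by the $\chi^2$ divergence also gives $|\E X|\le32(1-\gamma)\Delta^2$.

Take $\nu=4\log A\ge1$, so that $|\nu X|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{\pm\nu X}\le1+88\nu^2(1-\gamma)\Delta^2$. Each of the $n$ samples falls in this pair with probability $2/(CN')$, so
\[
\E e^{\pm\nu Z_{s,i}}\le\exp\Big(\frac{176\,n\nu^2(1-\gamma)\Delta^2}{CN'}\Big),
\qquad
\E\max_i|Z_{s,i}|\le\frac{\log(2A')}{\nu}+\frac{176\,n\nu(1-\gamma)\Delta^2}{CN'}.
\]
The first term in the second bound is at most $1/4$. If $n\le CN'/(704\,\nu(1-\gamma)\Delta^2)$, then so is the other, and \eqref{eq:posterior} gives $\E\bar p\ge3/8$. This is a contradiction. Substituting the values of $\nu$ and $\Delta$, and using $N'\ge N/12$, proves the theorem.
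\end{proof}

\end{document}
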